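\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry,enumerate}
\usepackage[parfill]{parskip}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Id}{\mathrm{Id}}

\begin{document}
\title{Minimax Density Balancing under Doeblin's Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Normalizing Hi-C data by balancing amounts to estimating a bias function $g$ from $n$ draws from $g(x)g(y)\pi(dx,dy)$, where $\pi$ is an unknown symmetric law on the unit square with uniform marginals. For a strictly positive, twice differentiable sampling density, Park et al.\ (2025) give the $L^2$ rate $n^{-1/3}$. We show that the minimax rate is $n^{-2/5}$. More generally, if $\log g$ is $\beta$-H\"older for some $\beta>0$ and $\pi$ satisfies a one-step Doeblin condition, a convex penalized estimator attains the minimax rate $n^{-\beta/(2\beta+1)}$. The condition holds for every bounded density. It requires no smoothness, positivity or spectral gap, and it allows singular components. Given bounds on the H\"older norm and the Doeblin constant, we also find the cost of adapting to $\beta$ over a compact range. In $L^2$ loss it is a logarithmic factor in general, and only a constant when the density of $\pi$ is bounded away from zero.
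\end{abstract}

\section{Introduction}
Matrix balancing rescales the rows and columns of a nonnegative matrix until their sums are equal. Its existence theory and its algorithms go back to Sinkhorn (1964) and are surveyed by Idel (2016). In genomics it is a standard way to remove locus-specific biases from Hi-C contact matrices (Imakaev et al., 2012; Rao et al., 2014). The entries of these matrices are random counts, so the scaling factors are estimates, and one may ask how accurate they can be.

Park et al.\ (2025) gave this question a nonparametric form. Contacts are sampled from a density $g(x)f^*(x,y)g(y)$, where $f^*$ is symmetric with uniform marginals and $g$ is the bias. Their main theorem assumes that this density is strictly positive and twice differentiable. It bounds the $L^2$ error in $g$ by $O_P(n^{-1/4})$ for a balanced histogram and by $O_P(n^{-1/3})$ for a balanced kernel estimator.

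The closest other results concern discrete tables. Landa (2022) proves that the scaling factors of a random matrix concentrate when its entries are bounded above and away from zero. Duan et al.\ (2026) allow sub-exponential entries with positive means of comparable size. Their deterministic stability bound permits zeros, provided that every two rows overlap. Kojadinovic and Martini (2024) study inference for the balanced version of a finite table with rectangular support. Without such restrictions, scaling can be exponentially sensitive to its input (Malavolta et al., 2026).

Three questions remain. First, the rates $n^{-1/4}$ and $n^{-1/3}$ come from estimating a function of two variables, whereas $g$ has one, and we know of no lower bound for this model. Second, smoothness and positivity are imposed on $f^*$, which is the unknown biological signal. Third, the rates depend on an oracle choice of bandwidth.

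In this paper we answer all three. We replace the assumptions on $f^*$ by the single condition
\[
\int_0^1\min\{f^*(x,y),1\}\,dy\ge\delta\quad\text{for almost every }x .
\]
For $\log g$ in a $\beta$-H\"older ball, we prove that the minimax rate is $n^{-\beta/(2\beta+1)}$ in $L^2$ and $(\log n/n)^{\beta/(2\beta+1)}$ in the supremum norm. These are the rates one would have if $f^*\equiv1$ were known. They hold even when the linearized balancing equation is singular, because the smoothness of $g$ can take over the role of positivity. Zeros do have a statistical cost, which appears when $\beta$ is unknown: adaptation in $L^2$ then loses a logarithmic factor, and it does not when $f^*\ge\delta$. Our estimator uses $\delta$ and a bound on the H\"older norm. The results are asymptotic, and we have not optimized constants or run numerical experiments.

\section{Matrix Balancing}
\subsection{Background}
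Let $f$ be a symmetric positive function on $[0,1]^2$. We call $g>0$ its \emph{bias function} if $f(x,y)/\{g(x)g(y)\}$ has uniform marginals, that is,
\begin{equation}\label{eq:bal}
g(x)=\int_0^1\frac{f(x,y)}{g(y)}\,dy .
\end{equation}
When $f$ is constant on the cells of a grid, this is symmetric matrix balancing, with balancing vector proportional to $1/g$. A unique solution exists for strictly positive matrices (Sinkhorn, 1964) and for strictly positive continuous functions (Nowosad, 1966; Borwein et al., 1994).

Uniqueness can fail when there are zeros. A useful example is the law $\pi_0$ with density
\begin{equation}\label{eq:bip}
f_0^*(x,y)=2\cdot\mathbf 1\{(x-\tfrac12)(y-\tfrac12)<0\}.
\end{equation}
Multiplying $g$ by $t$ on one half of $[0,1]$ and by $1/t$ on the other leaves $g(x)f_0^*(x,y)g(y)$ unchanged. The linearization of \eqref{eq:bal} is therefore singular, and a histogram with an even number of bins never has a unique balancing vector. Our main theorem covers this example.

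\subsection{Applications to Hi-C data}
Contact frequencies decay roughly as a power of genomic distance (Lieberman-Aiden et al., 2009). They also change abruptly at domain boundaries and have sharp peaks at loops (Rao et al., 2014). Upper bounds on the derivatives of $f^*$ and lower bounds on its values are thus poorly suited to these data. Our condition on the signal involves neither.

\section{Statistical Model}
Let $\pi$ be a symmetric probability measure on $[0,1]^2$ with uniform marginals, and let $f^*$ be the density of its absolutely continuous part. We observe independent pairs $Z_k=(X_k,Y_k)$, $1\le k\le n$, from the probability measure
\[
\mu(dx,dy)=g(x)g(y)\,\pi(dx,dy).
\]
Write $\theta=\log g$. For $\beta>0$ and $k=\lceil\beta\rceil-1$, let $\|\theta\|_{C^\beta}$ be the largest of $\|\theta\|_\infty,\dots,\|\theta^{(k)}\|_\infty$ and the $(\beta-k)$-H\"older constant of $\theta^{(k)}$. For $L>0$ and $\delta\in(0,1]$, the class $\mathcal P(\beta,L,\delta)$ consists of the pairs $(g,\pi)$ in this model that satisfy two conditions:
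\begin{enumerate}[(a)]
\item Smooth bias: $\|\theta\|_{C^\beta}\le L$.
\item Doeblin's condition: $\int_0^1\min\{f^*(x,y),1\}\,dy\ge\delta$ for almost every $x$.
\end{enumerate}
The subclass on which $f^*\ge\delta$ almost everywhere is denoted by $\mathcal P_+(\beta,L,\delta)$.

Condition (b) is a one-step form of Doeblin's hypothesis for the Markov chain defined by $\pi$ (Doob, 1953, Chapter V). It implies neither irreducibility nor aperiodicity. It holds if $f^*\ge\delta$, and also if $\pi$ has a density bounded above by $1/\delta$. It holds with $\delta=cw$ if $f^*\ge c$ on the band $|x-y|\le w$, where $c,w\le1$, whatever the rest of $\pi$ may be. Some restriction is needed. If $\pi$ is the law of $(U,1-U)$ with $U$ uniform, all $\theta$ with $\theta(1-x)=-\theta(x)$ give the same $\mu$.

We call the assumptions of Park et al.\ the \emph{smooth positive setting}: $\mu$ has a strictly positive continuous density $f$ on $[0,1]^2$ with bounded continuous partial derivatives up to order two. Then $f^*$ is bounded away from zero, and \eqref{eq:bal} shows that $g''$ is bounded. Hence $(g,\pi)\in\mathcal P_+(2,L,\delta)$ for some $L$ and $\delta$.

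\section{Balancing Algorithms}
\subsection{Penalized Density Balancing}
Fix an integer $r\ge1$ and divide $[0,1]$ into $m$ equal cells. Let $V_m$ be the space of continuous functions that are polynomials of degree at most $r$ on each cell. Let $\Pi$ be the orthogonal projection of $L^2[0,1]$ onto $\{v':v\in V_m\}$. Put
\begin{equation}\label{eq:h}
c_r=\sum_{j=0}^{r-1}(2j+1)^2,\qquad \epsilon=\frac{\delta^3}{10^5c_r^2},\qquad h=\frac{\epsilon}{m}.
\end{equation}
On the Sobolev space $H^1=H^1[0,1]$, consider the convex functional
\begin{equation}\label{eq:F}
F_n(\vartheta)=\frac1{2n}\sum_{k=1}^ne^{-\vartheta(X_k)-\vartheta(Y_k)}+\int_0^1\vartheta(x)\,dx+\frac{h^2}2\|\vartheta'-\Pi\vartheta'\|_2^2 .
\end{equation}
The first two terms are the usual potential for symmetric scaling. The last is a roughness penalty in the spirit of Silverman (1982), modified to vanish on $V_m$.

\begin{algorithm}[h]
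\caption{Penalized Density Balancing}\label{alg:pdb}
\begin{algorithmic}[1]
\Require Observations $Z_1,\dots,Z_n$; number of cells $m$; constants $r,L,\delta$
\State Let $\tilde\theta$ be the minimizer of $F_n$, or $0$ if there is no unique minimizer
\State $\hat\theta_m\gets\max\{-L,\min\{L,\tilde\theta\}\}$
\State \Return $\hat g_m=\exp(\hat\theta_m)$
\end{algorithmic}
\end{algorithm}

To interpret the algorithm, give each pair the weight $w_k=e^{-\tilde\theta(X_k)-\tilde\theta(Y_k)}$ and let
\[
Q(x)=\frac1{2n}\sum_{k=1}^nw_k\big(\mathbf 1\{X_k\le x\}+\mathbf 1\{Y_k\le x\}\big).
\]
At a minimizer, $Q(1)=1$ and $x-Q(x)=h^2(\tilde\theta'-\Pi\tilde\theta')(x)$ almost everywhere. So the weighted marginal is balanced exactly against every function in $V_m$, and the penalty is a multiple of its Cram\'er--von Mises discrepancy from the uniform law. The same equation shows that $\tilde\theta$ is piecewise polynomial, with breaks at the cell boundaries and the observed loci. The problem is therefore finite-dimensional, and no contact matrix has to be formed.

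\subsection{Bandwidth Selection}
We choose $m$, and with it $h$, by the method of Lepski (1991). Fix $\beta_0\in(0,r+1)$, and let $\mathcal M$ be the set of powers of two in $[\log n,\,2n^{1/(2\beta_0+1)}]$. Put $s_2(m)=\sqrt{m/n}$ and $s_\infty(m)=\sqrt{m\log n/n}$.

\begin{algorithm}[h]
\caption{Bandwidth Selection}\label{alg:lep}
\begin{algorithmic}[1]
\Require Observations $Z_1,\dots,Z_n$; loss index $p\in\{2,\infty\}$; threshold $\tau$
\State Run Algorithm \ref{alg:pdb} for every $m\in\mathcal M$
\State Let $\hat m$ be the least $m\in\mathcal M$ with $\|\hat\theta_m-\hat\theta_{m'}\|_p\le\tau s_p(m')$ for all $m'\in\mathcal M$, $m'\ge m$
\State \Return $\hat g^{(p)}=\hat g_{\hat m}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}
We begin in the smooth positive setting, where plug-in balancing already improves if one smooths less. Let
\[
\hat f(x,y)=\frac1{2n}\sum_{k=1}^n\{k_h(x,X_k)k_h(y,Y_k)+k_h(x,Y_k)k_h(y,X_k)\},
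\]
where for this result only, $h$ is a free bandwidth. For the histogram, $1/h$ is an integer and $k_h(x,t)=h^{-1}\mathbf 1\{x,t\text{ share a bin}\}$. For the Gaussian kernel $\varphi$ we use the boundary correction of Jones (1993), which is needed because $f$ does not vanish on the boundary. Thus $k_h(x,t)=h^{-1}\{A_x+B_x(t-x)/h\}\varphi((t-x)/h)$, with $A_x,B_x$ determined by $\int_0^1k_h(x,t)\,dt=1$ and $\int_0^1(t-x)k_h(x,t)\,dt=0$.

\begin{theorem}\label{th:plug}
In the smooth positive setting, $\hat f$ has a unique bias function $\hat g$ with probability tending to one in each of the following cases. For the histogram with $h\asymp n^{-1/3}$, $\|\hat g-g\|_2=O_P(n^{-1/3})$. For the corrected Gaussian kernel with $h\asymp n^{-1/5}$, $\|\hat g-g\|_2=O_P(n^{-2/5})$.
\end{theorem}

The proof is short, but it relies on a lower bound for $f$. Our main result removes that bound and all smoothness of $f^*$, and shows that the resulting rates are optimal.

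\begin{theorem}\label{th:main}
Let $\beta>0$, $L>0$, $\delta\in(0,1]$, and choose $r\ge\max\{1,\beta-1\}$. Write $\mathcal P=\mathcal P(\beta,L,\delta)$. There are $c,C>0$, depending only on $\beta,L,\delta,r$, such that the following hold for all large $n$.
\begin{enumerate}[(i)]
\item With $m=\lceil n^{1/(2\beta+1)}\rceil$,
\[
\sup_{\mathcal P}\E\|\hat g_m-g\|_2^2\le\sup_{\mathcal P}\sup_{0\le x\le1}\E|\hat g_m(x)-g(x)|^2\le Cn^{-2\beta/(2\beta+1)} .
\]
\item With $m=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$,
\[
\sup_{\mathcal P}\E\|\hat g_m-g\|_\infty^2\le C(\log n/n)^{2\beta/(2\beta+1)} .
\]
\item Every estimator $\tilde g$ satisfies
\[
\sup_{\mathcal P}\E\|\tilde g-g\|_2^2\ge cn^{-2\beta/(2\beta+1)},\qquad
\sup_{\mathcal P}\E\|\tilde g-g\|_\infty^2\ge c(\log n/n)^{2\beta/(2\beta+1)},
\]
even if $\pi$ is known to be uniform.
\end{enumerate}
\end{theorem}

For $\beta=2$, the densities used in (iii) lie in the smooth positive setting with uniform bounds. This gives the following consequence.

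\begin{corollary}
Over densities in the smooth positive setting with $1/B\le f\le B$ and partial derivatives up to order two bounded by $B$, where $B>1$, the minimax $L^2$ rate for $g$ is $n^{-2/5}$.
\end{corollary}

Theorem \ref{th:main} rests on a uniform linear expansion, Theorem \ref{th:exp} in the appendix. The difficulty is that the linearized problem may be singular, as it is for $\pi_0$. Lemma \ref{lem:coer} shows that the penalty restores enough curvature to control the variance. By Cauchy--Schwarz, that curvature only limits the amplification of the approximation error to a factor $\sqrt m$, which would lose the rate. The key step is Lemma \ref{lem:L1}, an $L^1$ bound on the Green function that removes this factor.

Three ideas in these lemmas are borrowed. Approximation by a step function with few values comes from the improved Cheeger inequality of Kwok et al.\ (2013). The estimate for the cost of crossing between those values is the Modica--Mortola device (Modica, 1987). Summing the flux across level sets is used for electrical flows on expanders by Kelner and Maymounkov (2009) and Florescu et al.\ (2024). Here no expansion is available, and Doeblin's condition takes its place.

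Our last result concerns unknown smoothness.

\begin{theorem}\label{th:adapt}
Let $\tau$ be a sufficiently large constant depending only on $r,\beta_0,L,\delta$. For each $\beta\in[\beta_0,r+1]$ there is $C$ such that, for all large $n$,
\begin{align}
\sup_{\mathcal P(\beta,L,\delta)}\E\|\hat g^{(\infty)}-g\|_\infty^2&\le C(\log n/n)^{2\beta/(2\beta+1)},\label{eq:ad1}\\
\sup_{\mathcal P_+(\beta,L,\delta)}\E\|\hat g^{(2)}-g\|_2^2&\le Cn^{-2\beta/(2\beta+1)}.\label{eq:ad2}
\end{align}
Conversely, let $\delta\le1/2$ and $\beta>0$. Suppose estimators $\tilde g_n$ satisfy $\E\|\tilde g_n-1\|_2^2=O(n^{-s})$ at $(g,\pi)=(1,\pi_0)$, for some $s>2\beta/(2\beta+1)$. Then there is $c>0$ such that, for all large $n$,
\begin{equation}\label{eq:ad3}
\sup_{g:\,(g,\pi_0)\in\mathcal P(\beta,L,\delta)}\E\|\tilde g_n-g\|_2^2\ge c(\log n/n)^{2\beta/(2\beta+1)} .
\end{equation}
\end{theorem}

Thus, for $\delta\le1/2$, no estimator attains the minimax $L^2$ rate on $\mathcal P(\beta,L,\delta)$ for two values of $\beta$, and the logarithmic loss in \eqref{eq:ad1} is the exact price. Such a loss is familiar in pointwise estimation (Lepski, 1990; Brown and Low, 1996). It arises here for a global loss because, under $\pi_0$, the relative level of $g$ on the two halves of the interval can be learned only near $x=1/2$.

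\section*{References}
\begingroup\small
Borwein, J., Lewis, A., and Nussbaum, R. (1994). Entropy minimization, DAD problems, and doubly stochastic kernels. \emph{J. Funct. Anal.}, 123:264--307.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.}, 334:495--500.

Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. \emph{Ann. Statist.}, 24:2524--2535.

de la Pe\~na, V. H. and Montgomery-Smith, S. J. (1995). Decoupling inequalities for the tail probabilities of multivariate $U$-statistics. \emph{Ann. Probab.}, 23:806--816.

Doob, J. L. (1953). \emph{Stochastic Processes}. Wiley.

Duan, D., Lyu, H., and Powell, W. (2026). Scaling limit of Sinkhorn-rescaled random matrices via stability of static Schr\"odinger bridges. arXiv:2604.23461.

Florescu, C., Kyng, R., Probst Gutenberg, M., and Sachdeva, S. (2024). Optimal electrical oblivious routing on expanders. arXiv:2406.07252.

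Idel, M. (2016). A review of matrix scaling and Sinkhorn's normal form for matrices and positive maps. arXiv:1609.06349.

Imakaev, M. et al.\ (2012). Iterative correction of Hi-C data reveals hallmarks of chromosome organization. \emph{Nature Methods}, 9:999--1003.

Jones, M. C. (1993). Simple boundary correction for kernel density estimation. \emph{Stat. Comput.}, 3:135--146.

Kelner, J. and Maymounkov, P. (2009). Electric routing and concurrent flow cutting. arXiv:0909.2859.

Kojadinovic, I. and Martini, T. (2024). Copula-like inference for discrete bivariate distributions with rectangular supports. \emph{Electron. J. Stat.}, 18:2571--2619.

Kwok, T. C., Lau, L. C., Lee, Y. T., Oveis Gharan, S., and Trevisan, L. (2013). Improved Cheeger's inequality: analysis of spectral partitioning algorithms through higher order spectral gap. \emph{Proc. STOC}, 11--20.

Landa, B. (2022). Scaling positive random matrices: concentration and asymptotic convergence. \emph{Electron. Commun. Probab.}, 27. arXiv:2012.06393.

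Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.}, 35:454--466.

Lepski, O. V. (1991). Asymptotically minimax adaptive estimation I. \emph{Theory Probab. Appl.}, 36:682--697.

Lieberman-Aiden, E. et al.\ (2009). Comprehensive mapping of long-range interactions reveals folding principles of the human genome. \emph{Science}, 326:289--293.

Malavolta, G., Nieuwboer, H., Ramachandran, A., and Walter, M. (2026). Robustness of hidden-variable theories and matrix scaling. arXiv:2609.14519.

Modica, L. (1987). The gradient theory of phase transitions and the minimal interface criterion. \emph{Arch. Ration. Mech. Anal.}, 98:123--142.

Nowosad, P. (1966). On the integral equation $\kappa f=1/f$ arising in a problem in communication. \emph{J. Math. Anal. Appl.}, 14:484--492.

Park, J., Hao, N., Niu, Y. S., and Hu, M. (2025). Kernel density balancing. arXiv:2506.12626.

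Rao, S. S. P. et al.\ (2014). A 3D map of the human genome at kilobase resolution reveals principles of chromatin looping. \emph{Cell}, 159:1665--1680.

Silverman, B. W. (1982). On the estimation of a probability density function by the maximum penalized likelihood method. \emph{Ann. Statist.}, 10:795--810.

Sinkhorn, R. (1964). A relationship between arbitrary positive matrices and doubly stochastic matrices. \emph{Ann. Math. Statist.}, 35:876--879.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12:389--434.

Tsybakov, A. B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.
\par\endgroup

\section{Appendix}
\subsection{Lemmas and Proofs}
For a function $u$ on $[0,1]$, write $u^\oplus(y,z)=u(y)+u(z)$ and $\osc_Iu=\sup_Iu-\inf_Iu$. For a measure $\nu$, write $\nu(\phi)=\int\phi\,d\nu$. Uniformity of the marginals gives $\pi(u^\oplus)=2\int u$. Let $\mu_n$ be the empirical measure and $\nu_n=\mu_n-\mu$. The constant $C$ may change from line to line and depends only on the fixed parameters of the statement being proved. The results (R1)--(R4) are stated in Section \ref{sec:classical}.

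\subsubsection{Proof of Theorem \ref{th:plug}}
Let $s=1$ for the histogram and $s=2$ for the Gaussian kernel. For $h\le1/2$, the moment matrix that defines $A_x,B_x$ dominates that of $\varphi$ on $[0,1]$ or on $[-1,0]$, so these coefficients are bounded. Hence both kernels satisfy $|k_h(x,t)|\le Ch^{-1}e^{-(t-x)^2/(4h^2)}$, and Taylor's formula gives $\|\E\hat f-f\|_\infty\le Ch^s$.

The summands of $\hat f(x,y)$ have size and variance at most $Ch^{-2}$. Apply (R1) with a union bound over the bins, or over a polynomially fine grid in the Gaussian case, where $k_h$ is $Ch^{-2}$-Lipschitz in $x$. Since $nh^2/\log n\to\infty$, we get $\|\hat f-f\|_\infty\to0$ in probability.

So, with probability tending to one, $c_1\le\hat f\le c_2$ for fixed positive $c_1,c_2$, and $\hat g$ exists and is unique. With $S=\int1/\hat g$, equation \eqref{eq:bal} gives $c_1S\le\hat g\le c_2S$, whence $1/c_2\le S^2\le1/c_1$. Thus $u=\log(\hat g/g)$ is bounded by a constant. Put $p(x,y)=\hat f(x,y)/\{g(x)g(y)\}$. The balancing equations for $f$ and $\hat f$ give
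\[
\int_0^1p\,(1-e^{-u^\oplus})\,dy=\Lambda(x):=\frac1{g(x)}\int_0^1\frac{\hat f(x,y)-f(x,y)}{g(y)}\,dy .
\]
Multiply by $u(x)$, integrate, and use the symmetry of $p$. Since $\iint(u^\oplus)^2\ge2\|u\|_2^2$,
\[
C^{-1}\|u\|_2^2\le\frac12\iint p\,u^\oplus(1-e^{-u^\oplus})=\int\Lambda u\le\|\Lambda\|_2\|u\|_2 .
\]
Now $|\E\Lambda(x)|\le Ch^s$. Up to a deterministic term, $\Lambda(x)$ is an average of independent variables bounded by $C(|k_h(x,X_k)|+|k_h(x,Y_k)|)$, so its variance is at most $C/(nh)$. Therefore $\|\hat g-g\|_2=O_P(h^s+(nh)^{-1/2})$. \qed

\subsubsection{The Green Function}
In this subsection $\pi$ satisfies condition (b), $h$ is given by \eqref{eq:h}, and $K=\lceil2/\delta\rceil\le3/\delta$. For continuous $u$ and real $t$, let
\[
E_t(u)=\{(y,z):t\text{ lies in the closed interval with endpoints }u(y)\text{ and }-u(z)\}.
\]

\begin{lemma}\label{lem:step}
For each $u\in H^1$ there is a nonempty set $T=-T$ of at most $2K-1$ real numbers such that $\kappa(t)=\operatorname{dist}(t,T)$ satisfies
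\begin{align}
\int_0^1\kappa(u)^p&\le\frac2\delta\int_{\bigcup_{t\in T}E_t(u)}|u^\oplus|^p\,d\pi,\qquad p=1,2,\label{eq:step}\\
(\osc_Iu)^2&\le8K\int_I\kappa(u)|u'|\qquad\text{for every interval }I\subset[0,1].\label{eq:osc}
\end{align}
\end{lemma}

\begin{proof}
Let $t_j$ be a $j/K$-quantile of $|u|$ under Lebesgue measure, and let $T=\{0,\pm t_1,\dots,\pm t_{K-1}\}$. For each component $J$ of $\mathbb R\setminus T$, the set $\{z:-u(z)\in J\}$ has measure at most $1/K\le\delta/2$. Suppose $u(y)\in J$. By (b), for almost every such $y$,
\[
\int_{\{z:\,-u(z)\notin J\}}\min\{f^*(y,z),1\}\,dz\ge\delta/2 .
\]
For each $z$ in this set, an endpoint $t\in T$ of $J$ lies between $u(y)$ and $-u(z)$. Hence $(y,z)\in E_t(u)$ and $|u^\oplus(y,z)|\ge\kappa(u(y))$. Integrating over $y$ proves \eqref{eq:step}.

The set $T$ cuts the interval $u(I)$ into at most $2K$ pieces. On a piece of length $\ell$, the integral of $\kappa$ is at least $\ell^2/4$. By Cauchy--Schwarz,
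$\int_I\kappa(u)|u'|\ge\int_{u(I)}\kappa\ge(\osc_Iu)^2/(8K)$.
\end{proof}

Define symmetric bilinear forms on $H^1$ by
\begin{gather*}
\mathcal E(u,\phi)=\tfrac12\pi(u^\oplus\phi^\oplus),\qquad
a_0(u,\phi)=\mathcal E(u,\phi)+h^2\!\int u'\phi',\\
a(u,\phi)=a_0(u,\phi)-h^2\!\int u'\,\Pi\phi',
\end{gather*}
and put $\|u\|_a^2=a(u,u)=\mathcal E(u,u)+h^2\|u'-\Pi u'\|_2^2$. We shall use that, on each of the $m$ cells $I$,
\begin{equation}\label{eq:proj}
\sup_I|\Pi\phi'|\le c_rm\osc_I\phi .
\end{equation}
Indeed, $\Pi\phi'=m\sum_{j<r}(2j+1)p_j\int_I\phi'p_j$ on $I$, where $p_j$ is the Legendre polynomial transferred to $I$. It is bounded by $1$ and has variation at most $2j$. Subtract from $\phi$ its value at the left endpoint and integrate by parts to get $|\int_I\phi'p_j|\le(2j+1)\osc_I\phi$.

\begin{lemma}\label{lem:coer}
For $u\in H^1$, we have $\|u\|_a^2\ge a_0(u,u)/2$ and $\|u\|_\infty^2\le Cm\|u\|_a^2$.
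\end{lemma}

\begin{proof}
By \eqref{eq:step} with $p=2$,
\[
h\int\kappa(u)|u'|\le2\delta^{-1/2}\mathcal E(u,u)^{1/2}\,h\|u'\|_2\le\delta^{-1/2}a_0(u,u).
\]
So \eqref{eq:osc} gives, for any partition of $[0,1]$ into intervals,
\begin{equation}\label{eq:sumosc}
h\sum_I(\osc_Iu)^2\le24\delta^{-3/2}a_0(u,u).
\end{equation}
Apply this to the $m$ cells and use \eqref{eq:proj}:
\[
h^2\|\Pi u'\|_2^2\le c_r^2mh^2\sum_I(\osc_Iu)^2\le24c_r^2\epsilon\delta^{-3/2}a_0(u,u)\le\tfrac12a_0(u,u).
\]
This proves the first claim. The second follows from $\|u\|_\infty\le|\int u|+\osc_{[0,1]}u$, the bound $(\int u)^2\le\mathcal E(u,u)/2$, and \eqref{eq:sumosc} for the trivial partition.
\end{proof}

Thus $(H^1,a)$ is a Hilbert space, and for each $x$ there is a \emph{Green function} $G_x\in H^1$ with $a(G_x,\phi)=\phi(x)$ for all $\phi\in H^1$. It satisfies $G_x(y)=G_y(x)$. Lemma \ref{lem:coer} and the inequality $|\phi(x)-\phi(y)|\le|x-y|^{1/2}\|\phi'\|_2$ give
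\begin{equation}\label{eq:G}
\|G_x\|_a^2\le Cm,\qquad\|G_x\|_\infty\le Cm,\qquad\|G_x-G_y\|_a\le Cm|x-y|^{1/2}.
\end{equation}

\begin{lemma}\label{lem:L1}
For all $m$ and $x$, $\pi(|G_x^\oplus|)\le240\,\delta^{-2}$.
\end{lemma}

\begin{proof}
Write $G=G_x$ and $A=1+2c_r\epsilon h\|G'\|_1<\infty$. Since $a_0(G,\phi)=\phi(x)+h^2\int G'\,\Pi\phi'$, inequality \eqref{eq:proj} gives
\begin{equation}\label{eq:A}
|a_0(G,\phi)|\le A\|\phi\|_\infty,\qquad\phi\in H^1.
\end{equation}

\emph{Step 1: flux across one level.} Fix $t\in\mathbb R$. For $\eta>0$, let
\[
\psi(s)=\tfrac12\{\tanh((s-t)/\eta)+\tanh((s+t)/\eta)\},\qquad\phi=\psi(G).
\]
The function $\psi$ is odd, increasing and bounded by $1$. Hence $G'\phi'\ge0$, and \eqref{eq:A} gives $\mathcal E(G,\phi)\le A$. By oddness,
\[
G^\oplus\phi^\oplus(y,z)=\{G(y)-(-G(z))\}\{\psi(G(y))-\psi(-G(z))\}\ge0 .
\]
On $E_t(G)$, the limit of this expression as $\eta\to0$ is at least $|G^\oplus|/2$. Fatou's lemma yields
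\begin{equation}\label{eq:flux}
\int_{E_t(G)}|G^\oplus|\,d\pi\le4A .
\end{equation}

\emph{Step 2: finitely many levels suffice.} Take $T$ and $\kappa$ from Lemma \ref{lem:step} with $u=G$. By \eqref{eq:step} and \eqref{eq:flux},
\begin{equation}\label{eq:kap}
\int_0^1\kappa(G)\le16KA/\delta .
\end{equation}
Let $T'$ be the set of midpoints of consecutive elements of $T$. Outside $\bigcup_{t\in T'}E_t(G)$, the numbers $G(y)$ and $-G(z)$ have the same nearest point in $T$. As $\kappa$ is even, $|G^\oplus(y,z)|\le\kappa(G(y))+\kappa(G(z))$ there. Using \eqref{eq:flux} for $t\in T'$, and then \eqref{eq:kap}, we obtain
\begin{equation}\label{eq:L1A}
\pi(|G^\oplus|)\le8KA+32KA/\delta\le40KA/\delta .
\end{equation}

\emph{Step 3: bounding $A$.} By \eqref{eq:A} and \eqref{eq:L1A}, $h^2|\int G'\phi'|\le41KA\delta^{-1}\|\phi\|_\infty$ for all $\phi\in H^1$. So $G'$ has a version whose total variation on $(0,1)$ is at most $41KA/(\delta h^2)$. Divide $(0,1)$ into open intervals $I$ of equal length $\ell\in[h/2,h]$. Let $\omega_I$ be the variation of $G'$ on $I$, and let $\sigma_I=\inf_I|G'|$.

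If $\sigma_I>\omega_I$, then $G'$ has constant sign on $I$ and $\sigma_I\le|G'|\le2\sigma_I$. In this case \eqref{eq:osc} gives $\ell^2\sigma_I^2\le16K\sigma_I\int_I\kappa(G)$. Whether or not $\sigma_I>\omega_I$, it follows that
\[
\int_I|G'|\le\ell(\sigma_I+\omega_I)\le2\ell\omega_I+\frac{16K}\ell\int_I\kappa(G).
\]
Summing over $I$ and using \eqref{eq:kap},
\[
h\|G'\|_1\le82KA/\delta+512K^2A/\delta\le5346\,\delta^{-3}A .
\]
The choice of $\epsilon$ now gives $A\le1+A/2$. Hence $A\le2$, and \eqref{eq:L1A} completes the proof.
\end{proof}

\subsubsection{Theorem \ref{th:exp} and Proof}
\begin{theorem}\label{th:exp}
Fix $r,L,\delta$ and $\gamma\in(0,1)$. There are positive $C,b_0,n_0$, depending only on these, with the following property. Suppose $\pi$ satisfies condition (b), $\theta$ is continuous with $\|\theta\|_\infty\le L$, and
\[
n\ge n_0,\qquad m\le n^{1-\gamma},\qquad b:=\min_{v\in V_m}\|\theta-v\|_\infty\le b_0 .
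\]
Put $\lambda=\sqrt{m\log n/n}$. There is a random function $\xi$ with $\sup_x\E\,\xi(x)^2\le Cm/n$ such that, with probability at least $1-n^{-2}$, $F_n$ has a unique minimizer $\tilde\theta$ and
\[
\|\tilde\theta-\theta-\xi\|_\infty\le C(b+\lambda^2),\qquad\|\xi\|_\infty\le C\lambda .
\]
If $f^*\ge\delta$, then also $\|\xi\|_2\le C\sqrt{(m+\log n)/n}$ on this event.
\end{theorem}

We take $b_0\le1$, and $n_0$ large enough that $\lambda\le1$. Let $v\in V_m$ attain $b$, and set
\[
\rho=(\theta-v)^\oplus,\qquad W=\tfrac12e^{-v^\oplus},\qquad\Phi_{(y,z)}=G_y+G_z .
\]
Then $|\rho|\le2b$, $W\le C$, $W\,d\mu=\frac12e^\rho d\pi$ and $\mu\le C\pi$. Define $\xi\in H^1$ and an operator $\Delta$, self-adjoint on $(H^1,a)$, by
\[
\xi=\nu_n(W\Phi),\qquad\Delta u=\nu_n(Wu^\oplus\Phi).
\]
Equivalently, $a(\xi,\phi)=\nu_n(W\phi^\oplus)$ and $a(\Delta u,\phi)=\nu_n(Wu^\oplus\phi^\oplus)$. We have $\mu((\phi^\oplus)^2)\le C\|\phi\|_a^2$, so \eqref{eq:G} and Lemma \ref{lem:L1} give
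\begin{equation}\label{eq:mom}
\|\Phi\|_a^2\le Cm,\qquad|G_x^\oplus|\le Cm,\qquad\mu((G_x^\oplus)^2)\le Cm,\qquad\mu(|G_x^\oplus|)\le C .
\end{equation}
In particular $\xi(x)=\nu_n(WG_x^\oplus)$ satisfies $\E\,\xi(x)^2\le Cm/n$. Below, $\|\Delta\|$ is the operator norm on $(H^1,a)$.

\begin{lemma}\label{lem:conc}
For $n\ge n_0$, the following hold together with probability at least $1-n^{-2}$:
\begin{enumerate}[(i)]
\item $\|\xi\|_\infty\le C\lambda$ and $\sup_x\mu_n(|G_x^\oplus|)\le C$;
\item $\|\xi\|_a\le C\sqrt{(m+\log n)/n}$;
\item $\|\Delta\|\le C\lambda$;
\item $\|\Delta\xi\|_\infty\le C\lambda^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\Gamma=\{j/n^8:0\le j\le n^8\}$. By \eqref{eq:G}, rounding $x$ to $\Gamma$ changes $G_x$ by at most $Cn^{-3}$ in $\|\cdot\|_a$. We always have $\|\xi\|_a\le C\sqrt m$ and $\|\Delta\|\le Cm$. So rounding changes each of $\xi(x)$, $\mu_n(|G_x^\oplus|)$ and $(\Delta\xi)(x)$ by at most $Cn^{-3/2}\le C\lambda^2$. It suffices to treat $x\in\Gamma$.

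(i) By \eqref{eq:mom} and (R1), $|\nu_n(WG_x^\oplus)|+|\nu_n(|G_x^\oplus|)|\le C\lambda$ except with probability $n^{-20}$. A union bound proves (i) except with probability $O(n^{-12})$.

(ii) We have $\|\xi\|_a=\sup_{\|\phi\|_a\le1}\nu_n(W\phi^\oplus)$ and $\E\|\xi\|_a^2\le Cm/n$. The functions in this separable class have variance at most $C$ and size at most $C\sqrt m$. Apply (R2) with $t=3\log n$.

(iii) The operator $\Delta$ is the centered average of the operators $W(Z_k)\Phi_{Z_k}\otimes\Phi_{Z_k}$. Round the two coordinates of $Z_k$ to $\Gamma$ inside $\Phi$. This changes each summand by at most $Cn^{-5/2}$ in norm. The new summands $S_k$ are positive semidefinite and act on the span of $\{G_x:x\in\Gamma\}$, which has dimension at most $n^8+1$. They satisfy $\|S_k\|\le Cm$. Since $\mu(W(\phi^\oplus)^2)\le C\|\phi\|_a^2$, we have $\|\E S_k\|\le C$, and hence $\|\E S_k^2\|\le Cm$. Apply (R1) with $t=11\log n$.

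(iv) Fix $x\in\Gamma$. For $\zeta,\zeta'\in[0,1]^2$, define
\[
U(\zeta,\zeta')=a\Big(W(\zeta)G_x^\oplus(\zeta)\Phi_\zeta-\mu(WG_x^\oplus\Phi),\ W(\zeta')\Phi_{\zeta'}-\mu(W\Phi)\Big).
\]
Then $(\Delta\xi)(x)=a(\Delta G_x,\xi)=n^{-2}\sum_{k,l}U(Z_k,Z_l)$, and \eqref{eq:mom} gives
\[
|U(\zeta,\zeta')|\le Cm(|G_x^\oplus(\zeta)|+1).
\]
Let $Z_1',\dots,Z_n'$ be an independent copy of the sample, with corresponding function $\xi'$. On the event (i), both diagonal sums $n^{-2}\sum_kU(Z_k,Z_k)$ and $n^{-2}\sum_kU(Z_k,Z_k')$ are at most $Cm/n$ in absolute value. Moreover,
\[
n^{-2}\sum_{k,l}U(Z_k,Z_l')=\nu_n\big(WG_x^\oplus(\xi')^\oplus\big).
\]
Condition on the copy. By (i), $\|\xi'\|_\infty\le C\lambda$ except with probability $O(n^{-12})$. The summands on the right then have size at most $Cm\lambda$ and variance at most $Cm\lambda^2$. By (R1), the right side is at most $C\lambda^2$ in absolute value except with probability $O(n^{-12})$. The same bound therefore holds for the decoupled sum over $k\ne l$, and by (R3) for the original sum over $k\ne l$. Adding back its diagonal and taking a union bound over $\Gamma$ proves (iv).

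The total failure probability is $O(n^{-3})$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exp}]
Work on the event of Lemma \ref{lem:conc}. Let $\mathcal F$ be the union of the unit ball of $\|\cdot\|_a$ and the set $\{G_x:x\in[0,1]\}$. Define the complete norm
\[
\|u\|_*=\max\{\|u\|_a,\|u\|_\infty\}=\sup_{\phi\in\mathcal F}|a(u,\phi)| .
\]
Lemma \ref{lem:conc} gives $\|\xi\|_*\le C\lambda$ and $\|\Delta\xi\|_*\le C\lambda^2$. We also have
\begin{equation}\label{eq:test}
\pi(|\phi^\oplus|)+\mu_n(W|\phi^\oplus|)\le C,\qquad\phi\in\mathcal F .
\end{equation}
For $\phi=G_x$ this is Lemma \ref{lem:L1} and Lemma \ref{lem:conc}(i). For $\|\phi\|_a\le1$, use $|\phi^\oplus|\le1+(\phi^\oplus)^2$ and $\mu_n(W(\phi^\oplus)^2)=\mu(W(\phi^\oplus)^2)+a(\Delta\phi,\phi)$.

\emph{The linear part.} By \eqref{eq:test}, $\|\Delta u\|_*\le C\|u\|_*$. For $j=\lceil2/\gamma\rceil$ we have $\lambda^j\le n^{-1}(\log n)^{j/2}$. So, for large $n$, Lemmas \ref{lem:coer} and \ref{lem:conc}(iii) give
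\[
\|\Delta^ju\|_*\le C\sqrt m\,(C\lambda)^j\|u\|_a\le\tfrac12\|u\|_* .
\]
The Neumann series for $(\Id+\Delta)^{-1}$ therefore converges, with $\|(\Id+\Delta)^{-1}u\|_*\le C\|u\|_*$.

\emph{The stationarity equation.} Since $\Pi v'=v'$, the derivative of $F_n$ at $v+u$ in the direction $\phi$ is
\[
-\mu_n(We^{-u^\oplus}\phi^\oplus)+\tfrac12\pi(\phi^\oplus)+a(u,\phi)-\tfrac12\pi(u^\oplus\phi^\oplus).
\]
Write $e^{-s}=1-s+q(s)$ and use $W\,d\mu=\frac12e^\rho d\pi$. The derivative becomes $a(u+\Delta u-\xi-R(u),\phi)$, where $R(u)\in H^1$ is defined by
\[
a(R(u),\phi)=\tfrac12\pi\big((e^\rho-1)(1-u^\oplus)\phi^\oplus\big)+\mu_n\big(Wq(u^\oplus)\phi^\oplus\big).
\]
By \eqref{eq:test}, whenever $\|u_1\|_*,\|u_2\|_*\le\eta\le1$,
\begin{equation}\label{eq:R}
\|R(0)\|_*\le Cb,\qquad\|R(u_1)-R(u_2)\|_*\le C(b+\eta)\|u_1-u_2\|_* .
\end{equation}

\emph{The fixed point.} Let $\Psi(u)=(\Id+\Delta)^{-1}(\xi+R(u))$. Then $\|\Psi(0)\|_*\le C_1(b+\lambda)$ for a constant $C_1$. Put $\eta=2C_1(b+\lambda)$. If $b_0$ is small and $n_0$ is large, \eqref{eq:R} shows that $\Psi$ is $\frac12$-Lipschitz on the ball $\|u\|_*\le\eta$, and so maps this ball into itself. Its fixed point $\hat u$ makes $\tilde\theta=v+\hat u$ a stationary point of the convex functional $F_n$, and hence a minimizer. The second derivative of $F_n$ at any $v+u$ in a direction $\phi\ne0$ is
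\[
\mu_n\big(We^{-u^\oplus}(\phi^\oplus)^2\big)+h^2\|\phi'-\Pi\phi'\|_2^2\ge e^{-2\|u\|_\infty}(e^{-2b}-\|\Delta\|)\|\phi\|_a^2>0,
\]
so the minimizer is unique.

Finally, $\hat u-\xi=(\Id+\Delta)^{-1}(R(\hat u)-\Delta\xi)$. By \eqref{eq:R},
\[
\|\hat u-\xi\|_*\le C\{b+(b+\eta)\eta+\lambda^2\}\le C(b+\lambda^2).
\]
Together with $\|v-\theta\|_\infty=b$, this is the expansion. If $f^*\ge\delta$, then $\|\xi\|_a^2\ge\mathcal E(\xi,\xi)\ge\delta\|\xi\|_2^2$, and Lemma \ref{lem:conc}(ii) gives the last claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{th:main}}
\emph{Upper bounds.} Interpolate $\theta$ on each cell at $r+1$ equally spaced points, including the endpoints. The interpolant lies in $V_m$. Comparison with the Taylor polynomial of degree $\lceil\beta\rceil-1\le r$ gives
\begin{equation}\label{eq:approx}
b\le C_rLm^{-\beta},
\end{equation}
where $C_r$ depends only on $r$. Thus Theorem \ref{th:exp} applies for large $n$, with $\gamma=\beta/(2\beta+1)$. Truncation does not increase the error at any point, and $|\hat g_m-g|\le e^L|\hat\theta_m-\theta|\le2Le^L$. Hence
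\begin{align*}
\E|\hat g_m(x)-g(x)|^2&\le C(m^{-2\beta}+m/n+\lambda^4+n^{-2}),\\
\E\|\hat g_m-g\|_\infty^2&\le C(m^{-2\beta}+\lambda^2+n^{-2}).
\end{align*}
Since $\lambda^4\le m/n$ for large $n$, the stated choices of $m$ prove (i) and (ii).

\emph{Lower bounds.} These follow from the classical construction for density estimation. Let $\pi$ be uniform, and fix a nonzero $\psi\in C_c^\infty(0,1)$ with $\int\psi=0$. For $\omega\in\{0,1\}^M$, set
\[
g_\omega(x)=1+\alpha\sum_{j=1}^M\omega_j\psi(Mx-j+1),\qquad\alpha=c_0M^{-\beta}.
\]
For small $c_0$, the $i$th derivative of $\log g_\omega$ is bounded by $C_i\alpha M^i$. So $\|\log g_\omega\|_{C^\beta}\le Cc_0\le L$. The sample consists of $2n$ independent draws from the density $g_\omega$. Its Kullback--Leibler divergence from the sample under $g_0=1$ is at most
\[
2n\|g_\omega-1\|_2^2\le Cn\alpha^2M^{-1}\textstyle\sum_j\omega_j .
\]
For $L^2$ loss, take $M=\lceil n^{1/(2\beta+1)}\rceil$ and the binary vectors in (R4). The functions $g_\omega$ are separated by $\alpha/C$ in $L^2$, and the divergences are at most $Cc_0^2M$. For supremum loss, take $M=\lceil(n/\log n)^{1/(2\beta+1)}\rceil$ and the $M$ coordinate vectors. The separation is $\alpha\|\psi\|_\infty$, and the divergences are at most $Cc_0^2\log M$. For small $c_0$, (R4) gives both bounds in (iii). \qed

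\subsubsection{Proof of Theorem \ref{th:adapt}}
\emph{Upper bounds.} Let $p=\infty$ for \eqref{eq:ad1} and $p=2$ for \eqref{eq:ad2}. Let $m_*$ be the least $m\in\mathcal M$ with $m^{-\beta}\le s_p(m)$. For large $n$ it exists, and $s_p(m_*)^2$ has the order of the claimed bound. Apply Theorem \ref{th:exp} with $\gamma=\beta_0/(2\beta_0+1)$, together with \eqref{eq:approx} and $\log n\le m\le n/(\log n)^2$. With probability at least $1-|\mathcal M|n^{-2}$,
\[
\|\hat\theta_m-\theta\|_p\le C_2s_p(m)\qquad\text{for all }m\in\mathcal M,\ m\ge m_*,
\]
where $C_2$ depends only on $r,\beta_0,L,\delta$. If $\tau\ge2C_2$, then $\hat m\le m_*$ on this event, and
\[
\|\hat\theta_{\hat m}-\theta\|_p\le\|\hat\theta_{\hat m}-\hat\theta_{m_*}\|_p+\|\hat\theta_{m_*}-\theta\|_p\le(\tau+C_2)s_p(m_*).
\]
The complementary event contributes $O(n^{-2}\log n)$ to the risk.

\emph{Lower bound.} We use the two-point argument of Brown and Low (1996). The law $\pi_0$ satisfies (b) for $\delta\le1/2$. Fix a smooth odd function $\psi$ with $|\psi|\le1$ and $\psi(t)=1$ for $t\ge1$. Put
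\[
w=(\log n/n)^{1/(2\beta+1)},\qquad\alpha=c_0w^\beta,\qquad u(x)=\alpha\psi\big((x-\tfrac12)/w\big).
\]
Under $\pi_0$ the two coordinates lie on opposite sides of $1/2$. So $u^\oplus$ vanishes outside a set of $\pi_0$-measure at most $4w$. Also $|u^\oplus|\le2\alpha$ and $\pi_0(u^\oplus)=0$. Consequently
\[
1\le\pi_0(e^{ju^\oplus})\le1+C\alpha^2w,\qquad j=1,2.
\]
Let $g_1=e^u\,\pi_0(e^{u^\oplus})^{-1/2}$. For small $c_0$ and large $n$, we have $(g_1,\pi_0)\in\mathcal P(\beta,L,\delta)$ and $\|g_1-1\|_2\ge\alpha/2$.

Let $P_0$ and $P_1$ be the laws of the sample under $(1,\pi_0)$ and $(g_1,\pi_0)$. Then
\[
\int(dP_1/dP_0)^2\,dP_0\le(1+C\alpha^2w)^n\le n^{Cc_0^2}.
\]
On the event $\Omega=\{\|\tilde g_n-g_1\|_2\le\alpha/4\}$ we have $\|\tilde g_n-1\|_2\ge\alpha/4$. Markov's inequality gives $P_0(\Omega)=O(\alpha^{-2}n^{-s})$, and Cauchy--Schwarz gives
\[
P_1(\Omega)^2\le n^{Cc_0^2}P_0(\Omega)=O\big(n^{Cc_0^2+2\beta/(2\beta+1)-s}\big).
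\]
This tends to zero for small $c_0$. So the risk at $g_1$ is eventually at least $\alpha^2/32$, which proves \eqref{eq:ad3}. \qed

\subsection{Classical Results}\label{sec:classical}
We state the four probabilistic results used above. Here $C_0$ is an absolute constant.

\textbf{(R1) Bernstein's inequality} (Tropp, 2012, Theorem 1.4). Let $S_1,\dots,S_n$ be independent centered symmetric $d\times d$ matrices with $\|S_k\|\le B$ and $\|\E S_k^2\|\le\sigma^2$. With probability at least $1-2de^{-t}$,
\[
\Big\|\frac1n\sum_kS_k\Big\|\le\sigma\sqrt{2t/n}+Bt/n .
\]
The case $d=1$ is the scalar inequality.

\textbf{(R2) Talagrand's inequality} (Bousquet, 2002). Let $S=\sup_\phi|\nu_n(\phi)|$, taken over a countable class of functions with $|\phi|\le B$ and variance at most $\sigma^2$. With probability at least $1-e^{-t}$,
\[
S\le2\E S+C_0(\sigma\sqrt{t/n}+Bt/n).
\]

\textbf{(R3) Decoupling} (de la Pe\~na and Montgomery-Smith, 1995, Theorem 1). Let $(Z_k')$ be an independent copy of the independent sequence $(Z_k)$. For every measurable real kernel $U$ and $t>0$,
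\[
P\Big(\Big|\sum_{k\ne l}U(Z_k,Z_l)\Big|\ge t\Big)\le C_0\,P\Big(C_0\Big|\sum_{k\ne l}U(Z_k,Z_l')\Big|\ge t\Big).
\]

\textbf{(R4) Lower bounds from many hypotheses} (Tsybakov, 2009, Theorem 2.5 and Lemma 2.9). Suppose $N\ge2$, and the parameters $g_0,\dots,g_N$ are pairwise at distance at least $2s$. If their laws satisfy $\mathrm{KL}(P_j,P_0)\le(\log N)/10$ for all $j$, then every estimator has, for some $j$, error at least $s$ with $P_j$-probability at least $1/C_0$. For $M\ge8$, the cube $\{0,1\}^M$ contains the zero vector and at least $2^{M/8}$ further vectors, all at pairwise Hamming distance at least $M/8$.

\end{document}
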